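# A Short Proof of the Functional Converse for Private Matrix-Product Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a user who holds a rank-$k$ matrix $\mathbf A\in\mathbb F_q^{m\times m}$, $k\ge1$, and retrieves $\mathbf A^\top\mathbf B^{(\theta)}$ in one round from $N$ replicated servers. The $L$ stored files are $\mathbf B^{(\ell)}=\mathbf A+\mathbf N^{(\ell)}$, with innovations that are i.i.d. across files and independent of $\mathbf A$. The index $\theta$ must be hidden from any $P_c<N$ servers, even given $\mathbf A$. Aliasgari and Nejatbakhsh proved that, for fixed $L,N,P_c,q$ and vanishing error, the download is at least $H(\mathbf A^\top\mathbf B^{(\theta)}\mid\mathbf A)/C_{\mathrm{PIR}}-o(km)$, where $C_{\mathrm{PIR}}$ is the colluding private-information-retrieval capacity. We give a one-page proof of this theorem, with an explicit error term. It keeps the Sun–Jafar recursion over files and replaces all the supporting results by one elementary lemma: given the user's operand and seed, and any function of the data, changing the demand changes the entropy of the answers by a factor of at most $N/P_c$ (for $P_c\ge 1$). No privacy-transfer result, answer-locality lemma, or inequality of Han or Shearer is needed.

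**Index Terms.** Private information retrieval, matrix products, colluding servers, converse proofs.

## I. Introduction

Private information retrieval (PIR) lets a user read a file without disclosing which one. Sun and Jafar found its capacity for independent replicated files, first without collusion [2] and then with it [3]. Aliasgari and Nejatbakhsh [1] study a matrix-product version in which all files are correlated with an operand held by the user. When the operand is singular, the servers store more than the products the user may request, and their answers can depend on the excess. The converse of [1] handles this through five auxiliary results. We show that one short lemma suffices.

### A. This Work and Main Results

We prove the main result of [1], its Theorem 15, in the same model, which is restated in Section II. Let $D$ be the download and $P_e$ the error probability of a protocol with index privacy conditioned on $\mathbf A$. For an operand of rank $k\geq 1$ we obtain

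$$
D\;\ge\;\frac{H(\mathbf A^\top\mathbf B^{(\theta)}\mid\mathbf A)-1}{C_{\mathrm{PIR}}}-LP_e\,km\log q .
$$

The loss is $o(km)$ when $L,N,P_c,q$ are fixed and $P_e\to0$.

The argument rests on two choices. First, we condition throughout on the user's operand and random seed. This fixes the queries for all demands at once, so the answers become fixed functions of the library. The entropy of a coalition's answers is then the mean of a fixed function of the operand and the coalition's queries. Privacy makes this mean the same for every demand, whatever the servers store. Second, we invoke privacy for a single well-chosen coalition at each step, so no average over coalitions is taken.

### B. Main Contributions

1. **A short proof of the functional converse (main result).** Lemma 1 and Theorem 2 form the entire proof. They use only the chain rule, the fact that conditioning cannot increase entropy, and Fano's inequality [10].
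2. **A wider scope from the same proof.** Theorem 2 includes $k=m$, so the full-rank converse needs no separate argument. For $P_c\ge1$, Corollary 3 gives a lower bound for an arbitrary joint law of the operand and the files. We do not claim that this last bound is tight.

**Structure of the proof.** Lemma 1 compares the answer entropies of two demands. Revealing the products one at a time turns this comparison into a recursion, and the recursion sums to $1/C_{\mathrm{PIR}}$.

### C. Relationship to Prior Work

The theorem is due to [1]. The recursion that reveals one message at a time is due to Sun and Jafar [2], [3], and we claim no novelty for it. Special cases of Lemma 1, conditioned on the queries instead of the seed, occur as intermediate steps in [1] and in colluding converses such as [4]. They are derived there by deleting the queries outside a coalition, switching the demand, restoring the queries, and summing over a family of coalitions with an inequality of Han or Shearer type [7], [8].

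*Conditioning on the seed.* Tian, Sun, and Chen [5] condition on the user's random key, and study the answers to fixed queries, for independent messages without collusion. We borrow this viewpoint. Our observation is that it also disposes of the difficulties caused by a correlated operand and by excess storage.

*Selecting one coalition.* The term-by-term comparison in (5) below is the one used in the chain-rule proof of Shearer's inequality [9]. We apply it once, to the largest terms.

*Dependent messages.* Chen, Wang, and Jafar [6] proved the bound of Corollary 3 for dependent messages without collusion or side information.

**Organization.** Section II gives the model. Section III contains the proof. Section IV compares it with the earlier argument, and Section V concludes.

## II. Problem Formulation

### A. Notation

Logarithms are to base 2, all random variables are discrete, and $[n]=\{1,\dots,n\}$. A set used as a subscript denotes a subtuple, and $\mathsf Y_{<i}=(\mathsf Y_1,\dots,\mathsf Y_{i-1})$. For $0\le P_c<N$ put

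$$
\rho=\frac{P_c}{N},\qquad \frac1{C_{\mathrm{PIR}}}=\sum_{t=1}^{L}\rho^{\,t-1}\le L, \tag{1}
$$

with $0^0=1$. Asymptotic statements refer to $m\to\infty$ with $L,N,P_c,q$ fixed. The rank $k$ may vary with $m$.

### B. Data Model

The user holds $\mathbf A\in\mathbb F_q^{m\times m}$, a demand $\theta$, and a seed $\mathcal R$. Each of the $N$ servers holds the library $\mathbf B=(\mathbf B^{(1)},\dots,\mathbf B^{(L)})$ of $m\times m$ matrices over $\mathbb F_q$. We assume the following.

- **(A1)** *Rank.* $\mathbf A$ has rank $k$ almost surely, where $1\le k\le m$.
- **(A2)** *Innovations.* $\mathbf B^{(\ell)}=\mathbf A+\mathbf N^{(\ell)}$, where the matrices $\mathbf N^{(1)},\dots,\mathbf N^{(L)}$ are i.i.d. and independent of $\mathbf A$.
- **(A3)** *Demand and seed.* $\theta$ is uniform on $[L]$, and $\theta$, $\mathcal R$, $(\mathbf A,\mathbf B)$ are mutually independent.

These conditions follow from axioms (M1)–(M5) of [1]. We do not need the entries within an innovation to be independent.

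### C. System Model

For each $t\in[L]$, the query to server $i$ and its answer under demand $t$ are

$$
Q_i^{(t)}=f_i(t,\mathbf A,\mathcal R),\qquad \mathsf Y_i^{(t)}=g_i\big(Q_i^{(t)},\mathbf B\big).
$$

Thus the answer tuples $\mathsf Y^{(t)}=(\mathsf Y_1^{(t)},\dots,\mathsf Y_N^{(t)})$ of all $L$ demands are defined on one probability space.

**Correctness:** The user estimates $W_\theta$, where $W_t=\mathbf A^\top\mathbf B^{(t)}$, from $(\theta,\mathbf A,\mathcal R,\mathsf Y^{(\theta)})$. Let $p_t$ be the error probability under demand $t$, so that $P_e=\frac1L\sum_t p_t$. A sequence of protocols is correct if $P_e\to0$.

**Download cost:** $D=\sum_{i=1}^N H\big(\mathsf Y_i^{(\theta)}\big)$.

### D. Privacy and Security Constraints

**Definition 1 (Index Privacy [1]).** A protocol is private if, whenever $\mathcal T\subseteq[N]$ and $|\mathcal T|\le P_c$,

$$
I\big(\theta;\,Q_{\mathcal T}^{(\theta)},\mathsf Y_{\mathcal T}^{(\theta)},\mathbf B\,\big|\,\mathbf A\big)=0. \tag{2}
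$$

We use only the part of (2) that concerns the queries. Together with $I(\theta;\mathbf A)=0$, it says that $\theta$ is independent of $(\mathbf A,Q_{\mathcal T}^{(\theta)})$. By (A3), the law of this pair given $\theta=t$ is the law of $(\mathbf A,Q_{\mathcal T}^{(t)})$. Hence

$$
\text{the law of }\big(\mathbf A,Q_{\mathcal T}^{(t)}\big)\text{ is the same for all }t\in[L]. \tag{3}
$$

The model of [1] also imposes a data-security condition. As in [1], the lower bound holds without it.

## III. The Functional Converse

### A. One Tool: Comparing Two Demands

**Lemma 1 (Demand Comparison).** *Consider a private protocol under (A3). Let $U$ be any function of $(\mathbf A,\mathbf B)$, and put $Z=(\mathbf A,\mathcal R,U)$. Then for all $s,t\in[L]$,*

$$
H\big(\mathsf Y^{(s)}\mid Z\big)\;\ge\;\rho\,H\big(\mathsf Y^{(t)}\mid Z\big). \tag{4}
$$

*Proof.* The chain rule writes $H(\mathsf Y^{(t)}\mid Z)$ as the sum of the $N$ terms $H(\mathsf Y_i^{(t)}\mid \mathsf Y_{<i}^{(t)},Z)$. Let $\mathcal T$ index the $P_c$ largest terms. Then

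$$
\rho\,H\big(\mathsf Y^{(t)}\mid Z\big)
\le\sum_{i\in\mathcal T}H\big(\mathsf Y_i^{(t)}\mid \mathsf Y_{<i}^{(t)},Z\big)
\le H\big(\mathsf Y_{\mathcal T}^{(t)}\mid Z\big), \tag{5}
$$

because the chain rule for $\mathsf Y_{\mathcal T}^{(t)}$ has the same terms with less conditioning.

For a fixed operand $\mathbf a$ and fixed queries $v=(v_i)_{i\in\mathcal T}$, define

$$
\psi(\mathbf a,v)=H\big((g_i(v_i,\mathbf B))_{i\in\mathcal T}\,\big|\,U,\ \mathbf A=\mathbf a\big).
$$

Given $\mathbf A=\mathbf a$, fixing $\mathcal R$ fixes the queries and, by (A3), leaves the law of $(\mathbf B,U)$ unchanged. Therefore, for every demand $u$,

$$
H\big(\mathsf Y_{\mathcal T}^{(u)}\mid Z\big)=\mathbb E\,\psi\big(\mathbf A,Q_{\mathcal T}^{(u)}\big). \tag{6}
$$

By (3), this does not depend on $u$. So the right side of (5) equals $H(\mathsf Y_{\mathcal T}^{(s)}\mid Z)$, which is at most $H(\mathsf Y^{(s)}\mid Z)$. ∎

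**Remark 1 (Why the seed may be revealed).** Once $(\mathbf A,\mathcal R)$ is known, the queries may identify the demand, so (2) does not survive conditioning on the seed. The proof does not need it to. It needs only the equality of the averages in (6), where the seed enters solely through the coalition's queries.

### B. The Functional Lower Bound for Every Fixed-Rank Operand

**Theorem 2 (Functional Lower Bound).** *Under (A1)–(A3), with $0\le P_c<N$, every private protocol satisfies*

$$
D\;\ge\;\frac{H(\mathbf A^\top\mathbf B^{(\theta)}\mid\mathbf A)-1}{C_{\mathrm{PIR}}}-LP_e\,km\log q. \tag{7}
$$

*In particular, for fixed $L,N,P_c,q$, every correct sequence of private protocols satisfies*

$$
D\;\ge\;\frac{H(\mathbf A^\top\mathbf B^{(\theta)}\mid\mathbf A)}{C_{\mathrm{PIR}}}-o(km). \tag{8}
$$

*Proof.* **Step 1 (A starting demand).** By subadditivity and (A3),

$$
D\ge H\big(\mathsf Y^{(\theta)}\mid\theta,\mathbf A,\mathcal R\big)=\frac1L\sum_{t}H\big(\mathsf Y^{(t)}\mid\mathbf A,\mathcal R\big).
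$$

Number the files so that the smallest term has $t=1$. Set

$$
Z_t=(\mathbf A,\mathcal R,W_1,\dots,W_{t-1}),\qquad x_t=H\big(\mathsf Y^{(t)}\mid Z_t\big),\qquad x_{L+1}=0.
$$

Then $D\ge x_1$.

**Step 2 (Recursion).** For every $t\in[L]$,

$$
x_t=I\big(W_t;\mathsf Y^{(t)}\mid Z_t\big)+H\big(\mathsf Y^{(t)}\mid Z_{t+1}\big)
\;\ge\; I\big(W_t;\mathsf Y^{(t)}\mid Z_t\big)+\rho\,x_{t+1}.
$$

For $t<L$ the inequality is Lemma 1 with $U=(W_1,\dots,W_t)$, and for $t=L$ it is trivial. Multiplying by $\rho^{t-1}$ and summing gives

$$
D\;\ge\;\sum_{t=1}^L\rho^{\,t-1}\,I\big(W_t;\mathsf Y^{(t)}\mid Z_t\big). \tag{9}
$$

**Step 3 (Decoding).** Given $\mathbf A$, each of the $m$ columns of $W_t$ lies in the $k$-dimensional column space of $\mathbf A^\top$, so $W_t$ has at most $q^{km}$ possible values. The estimate of $W_t$ is a function of $(\mathsf Y^{(t)},Z_t)$. Fano's inequality therefore gives

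$$
I\big(W_t;\mathsf Y^{(t)}\mid Z_t\big)\;\ge\;H(W_t\mid Z_t)-1-p_t\,km\log q. \tag{10}
$$

By (A2) and (A3), the products $W_1,\dots,W_L$ are i.i.d. given $\mathbf A$, and $H(W_t\mid Z_t)=H(W_t\mid\mathbf A)=H(W_\theta\mid\mathbf A)$. Substituting (10) into (9), and using (1) and $\sum_t\rho^{t-1}p_t\le LP_e$, proves (7). Since $1/C_{\mathrm{PIR}}\le L$, $km\to\infty$, and $P_e\to0$, (8) follows. ∎

**Remark 2 (Scope of the bound).** For $k<m$, (8) is Theorem 15 of [1]. For $k=m$, the product and the file determine each other given $\mathbf A$, and (8) becomes the full-rank bound $D\ge H(\mathbf N^{(\theta)})/C_{\mathrm{PIR}}-o(m^2)$ of [1, Theorem 6].

### C. Extension: Dependent Files

Assumption (A2) was needed only to evaluate $H(W_t\mid Z_t)$, so it can be dropped.

**Corollary 3 (Arbitrary Library Law).** *Let $1\le P_c<N$, and let $(\mathbf A,\mathbf B)$ have any joint law satisfying (A1) and (A3). For every private protocol and every ordering of the files,*

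$$
D\;\ge\;\sum_{t=1}^L\rho^{\,t-1}H(W_t\mid\mathbf A,W_1,\dots,W_{t-1})-L\,(1+P_e\,km\log q).
$$

*Proof.* By (A3), $Q_i^{(t)}$ and $\mathbf B$ are independent given $\mathbf A$. So (3) with $\mathcal T=\{i\}$ shows that the law of $\mathsf Y_i^{(t)}$ does not depend on $t$. Thus $D=\sum_iH(\mathsf Y_i^{(1)})\ge x_1$ for every ordering. Now apply (9) and (10), and drop the independent seed from $H(W_t\mid Z_t)$. ∎

## IV. Discussion

### A. On the Relationship to the Earlier Proof

The proof in [1] builds a PIR instance for each value of the operand and conditions on its queries. That conditioning changes with the demand and with the coalition, and much of the work goes into moving between the different versions. Here the conditioning $Z_t$ depends on neither the coalition nor the demand being examined. Table I records the effect.

**Table I.** Ingredients of the proof of [1, Theorem 15] and their status here.

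| Ingredient in [1] | Status here |
|---|---|
| Privacy transfer to the functional library (Proposition 11) | Not needed: privacy is used only for the queries, through (3). |
| Answer locality under refined storage (Lemma 30) | Not needed: no query is deleted from the conditioning. |
| Cyclic windows and conditional Shearer inequality (Lemma 28) | Replaced by the choice of one coalition in (5). |
| Factorization removing the seed before Fano's inequality | Not needed: the seed stays in the conditioning. |
| Per-operand instances and averaging (Lemma 5) | Not needed: there is one recursion and one error probability per demand. |
| Refined-storage converse (Theorem 12) | Replaced by Step 2. |

Excess storage causes no difficulty because $\psi$ is defined for arbitrary answer maps $g_i$. Whether the answers are functions of the products is never asked.

### B. Extensions and Open Problems

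Inequality (9) does not use the form of the products, and it holds for any functions $W_1,\dots,W_L$ of $(\mathbf A,\mathbf B)$. We have treated only the lower bound. Achievability and the concealed-structure results of [1] are outside the scope of this paper. It would be useful to know for which dependent libraries Corollary 3 is tight.

## V. Conclusion

The functional converse of Aliasgari and Nejatbakhsh follows from the Sun–Jafar recursion and one comparison between demands. After conditioning on the operand and the seed, some set of $P_c$ servers carries at least a fraction $P_c/N$ of the answer entropy, and privacy makes that set's entropy the same for every demand. This single fact covers singular operands, correlated side information, and excess storage together.

## References

[1] M. Aliasgari and Y. Nejatbakhsh, "Functional converses for private matrix-product retrieval under library-wide decoder-side correlation," arXiv:2611.07325, 2026.

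[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, pp. 4075–4088, 2017.

[3] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, pp. 2361–2370, 2018.

[4] X. Yao, N. Liu, and W. Kang, "The capacity of private information retrieval under arbitrary collusion patterns," arXiv:2001.03843, 2020.

[5] C. Tian, H. Sun, and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, pp. 7613–7627, 2019.

[6] Z. Chen, Z. Wang, and S. A. Jafar, "The asymptotic capacity of private search," *IEEE Trans. Inf. Theory*, vol. 66, no. 8, pp. 4709–4721, 2020.

[7] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, no. 2, pp. 133–156, 1978.

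[8] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, no. 1, pp. 23–37, 1986.

[9] J. Radhakrishnan, "Entropy and counting," in *Computational Mathematics, Modelling and Algorithms*, J. C. Misra, Ed. Narosa, 2003.

[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
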